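# Near-Optimal Influence Quantiles with O(k log(1/ε)) Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxProbInf problem asks for k seeds that maximize the number of nodes reached with probability at least δ. Khan, Pandurangan, Pham, Vullikanti and Zhang gave a multi-criteria approximation that uses O(k log n) seeds, halves the confidence, and loses a factor proportional to δ in influence. We improve all three criteria, for the Independent Cascade model on arbitrary directed graphs with unit seed costs. For every fixed ε < 1/2 and every δ > ε, we give a randomized polynomial-time algorithm that finds at most k ln(2/ε²) seeds reaching a 1−ε fraction of the optimum with probability at least δ−ε. Unless NP ⊆ BPP, this budget is optimal up to a factor 2+o(1) as ε → 0. For fixed δ, we also obtain constant-factor guarantees with no extra seeds, at a constant-factor loss in confidence. The degree of the running time is large and depends on the fixed parameters.

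## 1 Introduction

The spread of a product or an opinion through a network is often modeled by the *Independent Cascade* (IC) process, in which a seed set S activates a random number I(S) of nodes. Kempe, Kleinberg and Tardos [11] showed that a greedy choice of k seeds nearly achieves a 1−1/e fraction of the best expected influence.

A large expectation does not make a large cascade likely. Khan et al. [12] therefore introduced MaxProbInf, which concerns the quantities

$$M_\delta(I(S))=\max\{a:\Pr[I(S)\ge a]\ge\delta\},\qquad \mathrm{OPT}_\delta=\max_{|S|\le k}M_\delta(I(S)).$$

For constant δ < 1/2, their main theorem finds O(k log n) seeds with $M_\delta(I(S))\ge\delta\cdot \mathrm{OPT}_{2\delta}$, up to sampling errors in the parameters. Our contributions are the following.

1. **A trade-off among the three criteria** (Theorem 4.1). Fix β ≥ 1 and α, η ∈ (0,1). In randomized polynomial time, we find at most βk seeds with
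$$M_{\delta'}(I(S))\ge\alpha\,\mathrm{OPT}_\delta,\qquad \delta'=\Big(1-\frac{e^{-\beta}}{1-\alpha}\Big)\delta-\eta,$$
whenever δ′ > 0. The coefficient of δ is positive for all $\alpha<1-e^{-\beta}$. Any ratio above $1-e^{-\beta}$ is NP-hard to achieve.

2. **Near-optimal quantiles with a budget of optimal order** (Corollary 4.1). A budget of k ln(2/ε²) gives $M_{\delta-\varepsilon}(I(S))\ge(1-\varepsilon)\mathrm{OPT}_\delta$. A budget of k ln(1/ε) is necessary unless NP ⊆ BPP.

3. **Guarantees for small budgets** (Corollary 4.2). For fixed δ ≤ 1/2, a budget of 1.4k gives $M_\delta(I(S))\ge\frac12\mathrm{OPT}_{2\delta}$, which implies the approximation guarantee of [12]. A budget of k gives $\frac14\mathrm{OPT}_{2\delta}$.

The difficulty is that the algorithm does not know in which outcomes an optimal set T succeeds. We define a greedy score that depends on T, and show that a constant number of guesses suffices to approximate every score used in a run. This rests on a new inequality for independent cascades (Lemma 3.1), which limits the total benefit of seeds that become useful only in rare outcomes.

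Our results concern approximability. The algorithm is much slower than that of [12], and we report no experiments.

### 1.1 Related Work

The closest work is [12], which has the best published guarantee for MaxProbInf that we know of. It truncates the influence at a guessed threshold, following Krause et al. [13], and we do the same. Zhang et al. [18] minimize the number of seeds subject to a probabilistic coverage constraint. Their bound has an additive error that depends on the standard deviation of the influence. A different risk measure, conditional value at risk, is studied in [15, 16].

Several of our tools are known. We use the conditional correlation inequality of van den Berg, Häggström and Kahn [3], which extends [4]. Attaching every node to an auxiliary sink is the ghost field method of percolation theory [1], and relative entropy along an exploration is used in [6]. Reverse reachable sets come from Borgs et al. [5]. Li and Deshpande [14] approximate utility functions by sums of exponentials. The time-varying weights in our potential follow the distorted greedy method [10]. Our correction rule is the standard one behind weak regularity lemmas [9, 17].

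## 2 Preliminaries

### 2.1 Model and Problem Definition

Let G = (V,E) be a directed graph on n nodes. Each edge e is *live* with probability p(e), independently of the others, and *dead* otherwise. Let R(S) be the set of nodes reachable from S along live edges, including S, and let I(S) = |R(S)|. We write S → z if z ∈ R(S), and S+v for S ∪ {v}. Every seed has unit cost. We assume that real arithmetic and biased coin tosses take unit time.

For X ⊆ V, let $I_{G-X}(v)$ be the influence of v after X is deleted. It is zero if v ∈ X, and it is nonincreasing in X. The event R(S) = R depends only on edges whose tails lie in R. Hence

$$\text{given } R(S)=R,\quad I(S+v)-I(S)\ \text{ is distributed as }\ I_{G-R}(v). \tag{2.1}$$

An event is *decreasing* if it is preserved when live edges are made dead. We use the following theorem, stated with all edges reversed.

**Lemma 2.1** ([3, Theorem 3.2]). *Let z be a node, and let $C_z$ be the set of edges on live paths ending at z. Let S ⊆ V∖{z} satisfy Pr[S ↛ z] > 0. Conditioned on S ↛ z, any two increasing functions of $C_z$ have nonnegative covariance.*

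### 2.2 Comparison with Plain Greedy Selection

The residual-weighting rule of Azar and Gamzu [2] adapts easily to MaxProbInf. We record the result as a baseline.

**Lemma 2.2.** *For 0 < ε < δ ≤ 1, a randomized algorithm running in time poly(n, 1/ε) finds, with high probability, a set of $O(k\varepsilon^{-1}\ln(2/\varepsilon))$ seeds with $M_{\delta-\varepsilon}(I(S))\ge(1-\varepsilon)\mathrm{OPT}_\delta$.*

*Proof.* See Appendix A. ∎

That argument does not use the independence of the edges. We use independence to reduce the factor $\varepsilon^{-1}\ln(2/\varepsilon)$ to a logarithm.

### 2.3 Hardness

The hardness result of [12] extends to larger budgets by a known bound for Maximum Coverage.

**Lemma 2.3.** *Fix β ≥ 1, $\alpha>1-e^{-\beta}$ and δ, δ′ ∈ (0,1]. It is NP-hard to find S with |S| ≤ βk and $M_{\delta'}(I(S))\ge\alpha\,\mathrm{OPT}_\delta$.*

*Proof.* See Appendix B. ∎

## 3 A Multi-criteria Approximation Algorithm for MaxProbInf

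Fix β ≥ 1 and α, η ∈ (0,1), and define the constants

$$\xi=\frac{\eta(1-\alpha)}{22\beta},\qquad K=e^{330/\xi^3},\qquad k_0=\frac{6K}{\xi^2}.$$

In this section we assume $k\ge k_0$ and βk < n. The other cases are handled in Section 4.

The algorithm is given a threshold λ ∈ {1,…,n}. For the analysis, fix a set T with |T| = k and Pr[I(T) ≥ λ] ≥ δ. Write $y_+=\max\{y,0\}$, and define the normalized influence and the shortfall

$$x(S)=I(S)/\lambda,\qquad s(S)=(1-x(S))_+ .$$

When the current seed set S is understood, we write s = s(S) and Δ(X) = x(S ∪ X) − x(S). In each outcome, min{Δ(X), s} is a monotone subadditive function of X.

### 3.1 Seeds that are useful only in rare outcomes

**Lemma 3.1.** *Consider any IC network, a node z, and node sets S and T not containing z. Let D be the event S ↛ z, and let $\pi_v=\Pr[D\text{ and }v\to z]$. Let K > 1. For each v ∈ T, let $\mathcal B_v$ be a decreasing event of probability at most 1/K. Then, for every A > 0,*

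$$\Pr\Big[D\cap\bigcup_{v\in T}\big(\{v\to z\}\cap\mathcal B_v\big)\Big]\le\frac1A+\frac{A+1}{\ln K}\sum_{v\in T}\pi_v .$$

*Proof.* Let P be the law of the edges. We may assume γ = P(D) > 0. Put Q = P(· | D).

Test the edges one at a time, as follows. Start with U = {z}. While some untested edge enters U from outside, test the first such edge, and add its tail to U if it is live. When no such edge remains, U is the set of all nodes that reach z. In a second phase, test the remaining edges in a fixed order.

Let $e_1,\dots,e_m$ be the resulting order, and let $\mathcal F_t$ be the history after t tests. Define

$$p_t=p(e_t),\qquad q_t=Q(e_t\text{ live}\mid\mathcal F_{t-1}),\qquad c_t=q_t\ln\frac{q_t}{p_t}+(1-q_t)\ln\frac{1-q_t}{1-p_t},$$

where a term with coefficient zero is zero. These quantities are determined by $\mathcal F_{t-1}$, and $c_t\ge0$. Let $\mathcal E=\sum_t c_t$. The chain rule for relative entropy gives $E_Q[\mathcal E]=\ln(1/\gamma)$. By Markov's inequality,

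$$P(D\text{ and }\mathcal E>A)\le\frac{\gamma\ln(1/\gamma)}A\le\frac1A. \tag{3.1}$$

Fix v ∈ T with $\pi_v>0$. Let $Q^v=Q(\cdot\mid v\to z)$ and $q_t^v=Q^v(e_t\text{ live}\mid\mathcal F_{t-1})$. We claim that, on every history of positive $Q^v$-probability,

$$q_t^v\ge q_t. \tag{3.2}$$

In the second phase both sides equal $p_t$, because D and {v → z} have already been decided. In the first phase, $P(\cdot\mid\mathcal F_{t-1})$ is an IC law in which the tested edges have probability 0 or 1. Under this law the head of $e_t$ surely reaches z inside U. So $e_t$ is live exactly when $e_t\in C_z$. The events $\{e_t\in C_z\}$ and {v → z} are both increasing in $C_z$, and Lemma 2.1 gives (3.2).

Now let $N_t=E_P[1+K\mathbf 1_{\mathcal B_v}\mid\mathcal F_t]$. Then $N_t\ge1$ and $N_0\le2$. Given $\mathcal F_{t-1}$, let $N^1$ and $N^0$ be the values of $N_t$ when $e_t$ is set live and dead, respectively. Since $\mathcal B_v$ is decreasing, $N^1\le N^0$. Using (3.2) and then the concavity of the logarithm,

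$$\begin{aligned}
E_{Q^v}[\ln N_t\mid\mathcal F_{t-1}]&\le q_t\ln N^1+(1-q_t)\ln N^0\\
&\le\ln\big(p_tN^1+(1-p_t)N^0\big)+c_t\\
&=\ln N_{t-1}+c_t .
\end{aligned}$$

Let τ be the largest t ∈ {0,…,m} with $c_1+\dots+c_t\le A$. This is a stopping time, because $\mathcal F_t$ determines $c_{t+1}$. Optional stopping gives $E_{Q^v}[\ln N_\tau]\le\ln2+A$.

We always have $\ln N_\tau\ge0$. On $\mathcal B_v\cap\{\mathcal E\le A\}$ we have τ = m and $N_\tau=1+K$. Therefore

$$Q^v(\mathcal B_v\text{ and }\mathcal E\le A)\le\frac{A+1}{\ln K}.$$

Multiply by $\pi_v$, sum over v, and add (3.1). ∎

We now apply the lemma to G. Define

$$\pi_v(S)=E\big[e^{-x(S)}-e^{-x(S+v)}\big],\qquad r_v(R)=E\big[1-e^{-I_{G-R}(v)/\lambda}\big],\qquad \kappa=\frac3{\xi k}.$$

Call S *clean* if $\pi_v(S)\le\kappa$ for every node v. For a clean set, each further seed adds little on average. It may still add much more for particular values of R(S). The members of T that do so form the random set

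$$T^\circ=\{v\in T: r_v(R(S))>K\kappa\}.$$

**Lemma 3.2.** *If S is clean, then $E[\min\{\Delta(T^\circ),s\}]\le\xi$.*

*Proof.* Add a sink z, with an edge of probability $1-e^{-1/\lambda}$ from every node of G. Given the edges of G, a set X fails to reach z with probability $e^{-x(X)}$. Hence the number $\pi_v$ in Lemma 3.1 equals $\pi_v(S)$. By (2.1), it also equals $E[\mathbf 1_D\,r_v(R(S))]$, where R(S) is still computed in G.

Let $\mathcal B_v=D\cap\{r_v(R(S))>K\kappa\}$. This event is decreasing, since $r_v$ is nonincreasing. By Markov's inequality, its probability is at most $\pi_v/(K\kappa)\le1/K$.

Apply Lemma 3.1 with A = 10/ξ, using $\sum_{v\in T}\pi_v\le3/\xi$. We obtain

$$E\big[e^{-x(S)}(1-e^{-\Delta(T^\circ)})\big]=\Pr[D\text{ and }T^\circ\to z]\le\frac\xi{10}+\frac{11}\xi\cdot\frac{\xi^3}{330}\cdot\frac3\xi=\frac\xi5 .$$

If s > 0, then x(S) < 1. The integrand on the left is then at least $e^{-1}(1-e^{-1})\min\{\Delta(T^\circ),1\}$. Since $e^{-1}(1-e^{-1})>1/5$ and s ≤ 1, the lemma follows. ∎

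### 3.2 A greedy score that depends on the optimum

We first need a smooth test for whether the threshold is reached. Let $d=\lceil9/\xi^3\rceil$, and let θ be the midpoint of $1-e^{-(1-\xi)}$ and $1-e^{-1}$. Define

$$\chi(y)=\Pr[\mathrm{Bin}(d,1-e^{-y})\ge\theta d].$$

The function χ is nondecreasing, with values in [0,1]. The two numbers defining θ are each at distance at least ξ/6 from it. Chebyshev's inequality therefore gives

$$\chi(y)\le\xi\ \text{ for }y\le1-\xi,\qquad \chi(y)\ge1-\xi\ \text{ for }y\ge1. \tag{3.3}$$

Expanding the binomial probabilities gives

$$\chi(y)=\sum_{j=0}^d u_je^{-jy},\qquad \sum_j|u_j|\le3^d. \tag{3.4}$$

Write $\chi_S=\chi(x(S\cup T))$. The algorithm will take b = ⌊(β−ξ)k⌋ greedy steps. For 0 ≤ i ≤ b, define

$$w_i=\frac{(1-1/k)^{b-i}}{1-\alpha},\qquad \Psi_i(S)=E\big[\chi_S\,(1-w_i\,s(S))_+\big].$$

Each potential $\Psi_i$ is nondecreasing in S.

Let $\ell=\lfloor\xi/(K\kappa)\rfloor=\lfloor 2k/k_0\rfloor$, so that $\ell\ge k/k_0$. For a step i ≥ 1, a set S and a node v, define

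$$J=\mathbf 1[w_{i-1}s<1],\qquad g_v=J\min\{\Delta(v),s\},\qquad \sigma_v=\big(1-r_v(R(S))\big)^\ell .$$

The *score* of v is

$$\phi_v=E[\chi_{S+v}\;g_v\,\sigma_v].$$

The factor $\sigma_v$ suppresses outcomes in which v has an unusually large conditional gain. This factor, together with the presence of v in $\chi_{S+v}$, will allow us to approximate the scores without knowing T.

**Lemma 3.3.** *If S is clean, then $\sum_{v\in T}\phi_v\ge E[\chi_SJs]-3\xi$.*

*Proof.* For $v\in T\setminus T^\circ$ we have $\sigma_v\ge1-\ell K\kappa\ge1-\xi$. By subadditivity,

$$\sum_{v\in T}g_v\sigma_v\ge(1-\xi)\,J\big(\min\{\Delta(T),s\}-\min\{\Delta(T^\circ),s\}\big).$$

The difference in parentheses lies in [0,1]. Also, $\chi_{S+v}=\chi_S$ for v ∈ T. Multiplying by $\chi_S$ and using Lemma 3.2, we get

$$\sum_{v\in T}\phi_v\ge E\big[\chi_SJ\min\{\Delta(T),s\}\big]-2\xi .$$

If x(S ∪ T) ≥ 1−ξ, then min{Δ(T), s} ≥ s−ξ. Otherwise $\chi_Ss\le\xi$, by (3.3). In both cases $\chi_S\min\{\Delta(T),s\}\ge\chi_Ss-\xi$. ∎

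**Lemma 3.4.** *Suppose that S is clean and that, in step i, the node v satisfies $\phi_v\ge\max_{v'}\phi_{v'}-4\xi/k$. Then*

$$\Psi_i(S+v)\ge\Psi_{i-1}(S)-\frac{7\xi}{(1-\alpha)k}-\frac{E[\chi_{S+v}-\chi_S]}{k-1}.$$

*Proof.* We have s(S+v) = s − min{Δ(v), s}, and $y_+\ge Jy$ for every y. Hence

$$\chi_{S+v}\big(1-w_i\,s(S+v)\big)_+\ge\chi_{S+v}\,J(1-w_is)+w_i\,\chi_{S+v}\,g_v .$$

Since $w_{i-1}=(1-1/k)w_i$,

$$J(1-w_is)=(1-w_{i-1}s)_+-\frac{w_iJs}k,\qquad J(1-w_is)\ge-\frac1{k-1}.$$

By the second relation, replacing $\chi_{S+v}$ with $\chi_S$ in the term $\chi_{S+v}J(1-w_is)$ increases that term by at most $(\chi_{S+v}-\chi_S)/(k-1)$. Now take expectations, and use the first relation and $\sigma_v\le1$:

$$\Psi_i(S+v)\ge\Psi_{i-1}(S)+w_i\Big(\phi_v-\frac{E[\chi_SJs]}k\Big)-\frac{E[\chi_{S+v}-\chi_S]}{k-1}.$$

By Lemma 3.3 and the choice of v, the expression in parentheses is at least −7ξ/k. Finally, $w_i\le1/(1-\alpha)$. ∎

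### 3.3 Approximating all scores with a constant number of guesses

We express every score as an inner product with a single unknown function.

Choose j uniformly from {0,…,d}. Mark each node with probability $1-e^{-j/\lambda}$, independently of the other nodes and of the edges. Let W be the set of nodes that reach a marked node. For every X ⊆ V,

$$\Pr[X\cap W=\emptyset\mid j,\text{ the live edges}]=e^{-jx(X)}. \tag{3.5}$$

For functions of (j,W), write ⟨f,a⟩ = E[fa] and ‖f‖² = ⟨f,f⟩. Define

$$f(j,W)=(d+1)\,u_j\,\mathbf 1[T\cap W=\emptyset],$$

$$a_{S,i,v}(j,W)=\mathbf 1[(S+v)\cap W=\emptyset]\;E[g_v\sigma_v\mid j,W].$$

The function f does not depend on S, i or v. The functions $a_{S,i,v}$ do not depend on T.

**Lemma 3.5.** *For all S, i and v, we have $\phi_v=\langle f,a_{S,i,v}\rangle$ and $0\le a_{S,i,v}\le k_0/k$. Moreover, $\|f\|\le(d+1)3^d$.*

*Proof.* The identity follows from (3.4) and (3.5) with X = (S+v) ∪ T, by conditioning on (j,W). The bound on ‖f‖ follows from (3.4).

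To bound $a_{S,i,v}$, condition on j and on a value of W that is disjoint from S+v. All edges entering W from outside are dead. The edges of G−W remain independent, with their original probabilities. Thus

$$(R(S),R(S+v))\ \text{ is distributed as in a fresh cascade on }G-W. \tag{3.6}$$

Condition further on R(S) = R. By (2.1), λΔ(v) is distributed as $I_{G-(W\cup R)}(v)$, which is at most $I_{G-R}(v)$. Since $\min\{y,1\}\le(1-e^{-y})/(1-e^{-1})$ for y ≥ 0, the conditional mean of $g_v\sigma_v$ is at most

$$\frac{r_v(R)\,(1-r_v(R))^\ell}{1-e^{-1}}\le\frac1{(e-1)\ell}\le\frac{k_0}k .$$

Here we used $r(1-r)^\ell\le re^{-r\ell}\le1/(e\ell)$. ∎

The algorithm maintains an approximation h of f, stored as a linear combination of the functions $a_{S,i,v}$. Let

$$\mu=\frac{\xi k}{k_0^2},\qquad L=\Big\lceil\big((d+1)3^dk_0/\xi\big)^2\Big\rceil .$$

The number L depends only on ξ.

> **Algorithm 1** GuidedGreedy(G, k, λ)
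>
> Set S ← ∅ and h ← 0. For i = 1,…,b:
>
> 1. *Cleaning.* While the estimate of $\pi_v(S)$ is at least 2/(ξk) for some v, add such a v to S.
> 2. *Corrections.* Repeat the following a guessed number of times, at most L times in the whole run: guess a node v and a sign, and set $h\leftarrow h\pm\mu\,a_{S,i,v}$.
> 3. *Greedy step.* Add to S the node v with the largest estimate of $\langle h,a_{S,i,v}\rangle$.
>
> Return S.

All guesses are enumerated in a search tree. Branches with a common initial part share the estimates made in that part. We call the estimates *accurate* if each $\pi_v(S)$ is estimated within 1/(ξk), and each $\langle h,a_{S,i,v}\rangle$ within ξ/k.

**Lemma 3.6.** *The search tree has a branch on which $|\langle h,a_{S,i,v}\rangle-\phi_v|\le\xi/k$ holds for all v at every greedy step.*

*Proof.* Make the guesses in line 2 by the following rule. While some $a=a_{S,i,v}$ satisfies |⟨f−h, a⟩| > ξ/k, correct h using a and the sign of ⟨f−h, a⟩. By Lemma 3.5, such a correction decreases ‖f−h‖² by at least

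$$\frac{2\mu\xi}k-\frac{\mu^2k_0^2}{k^2}=\frac{\xi^2}{k_0^2}.$$

Initially $\|f-h\|^2\le((d+1)3^d)^2$, and only corrections change this quantity. So the rule makes at most L corrections in the whole run, and it defines a branch of the tree. ∎

**Theorem 3.1.** *Suppose that $k\ge k_0$, βk < n, and the estimates are accurate. Then every branch of GuidedGreedy returns at most βk seeds. If some set T of k nodes has Pr[I(T) ≥ λ] ≥ δ, then some branch returns S with*

$$\Pr[I(S)>\alpha\lambda]\ge\Big(1-\frac{e^{-\beta}}{1-\alpha}\Big)\delta-\frac\eta2 .$$

*Proof.* The quantity $E[e^{-x(S)}]$ lies in [0,1] and never increases. Each node added in line 1 decreases it by at least 1/(ξk). Hence line 1 adds at most ξk nodes in total, and |S| ≤ b + ξk ≤ βk. When line 1 ends, $\pi_v(S)\le3/(\xi k)$ for all v, so S is clean.

Follow the branch of Lemma 3.6. In each greedy step, every estimate is within 2ξ/k of the corresponding score. The chosen node therefore satisfies the hypothesis of Lemma 3.4.

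Cleaning cannot decrease any potential. The increments $E[\chi_{S+v}-\chi_S]$ sum to at most 1 over the run. Since b ≤ βk and 1/(k−1) ≤ ξ, the final set satisfies

$$\Psi_b(S)\ge\Psi_0(\emptyset)-\frac{7\beta\xi}{1-\alpha}-\xi .$$

We have $w_b\,s(S)<1$ exactly when x(S) > α. Thus $\Psi_b(S)\le\Pr[I(S)>\alpha\lambda]$. On the other hand, (3.3) gives

$$\Psi_0(\emptyset)\ge(1-\xi)\,\delta\,(1-w_0)_+\ge\delta(1-w_0)-\xi .$$

Since b/k ≥ β−2ξ, we have $w_0\le e^{-b/k}/(1-\alpha)\le(e^{-\beta}+2\xi)/(1-\alpha)$. The error terms add up to at most

$$\frac{(7\beta+2)\xi}{1-\alpha}+2\xi\le\frac{11\beta\xi}{1-\alpha}=\frac\eta2 .\qquad∎$$

## 4 Computing the Estimates and the Final Seed Set

### 4.1 Monte-Carlo estimation

**Lemma 4.1.** *The whole search tree can be computed in time $n^{O(L)}$, with all estimates accurate with probability at least $1-1/(2n^2)$.*

*Proof.* The number $\pi_v(S)$ is the mean of a [0,1]-valued variable obtained from one sample of the edges.

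Given (j,W), we construct a [0,1]-valued unbiased estimator of $a_{S,i,v}(j,W)$ as follows. If S+v meets W, return 0. Otherwise, sample the edges of G−W, and compute R = R(S) and $g_v$ in that sample. Then draw ℓ independent copies $X_1,\dots,X_\ell$ of $I_{G-R}(v)$, and return

$$g_v\exp\big(-(X_1+\dots+X_\ell)/\lambda\big).$$

The exponential has conditional mean $\sigma_v$, so the estimator is unbiased by (3.6).

For two such functions a and a′, sample (j,W) once and multiply independent estimators of a(j,W) and a′(j,W). The product lies in [0,1] and has mean ⟨a,a′⟩. Now ⟨h,a⟩ is a sum of at most L terms ±μ⟨a′,a⟩. It therefore suffices to estimate each ⟨a′,a⟩ within $\xi/(k\mu L)$, which is at least $1/(k^2L)$.

A correction is specified by a step, a node and a sign, so there are at most $(2n^2+1)^L$ branches. We abandon any branch that makes more than βk additions, which cannot happen when the estimates are accurate. The tree then needs $n^{O(L)}$ estimates. We use fresh samples for each one. By Hoeffding's inequality and a union bound, poly(n, L) samples per estimate suffice. ∎

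### 4.2 The approximation guarantee

**Theorem 4.1.** *Fix β ≥ 1 and α, η ∈ (0,1). There is a randomized polynomial-time algorithm with the following guarantee. Let G be an IC network with unit seed costs, let 1 ≤ k ≤ n, and let δ ∈ (0,1] satisfy*

$$\delta':=\Big(1-\frac{e^{-\beta}}{1-\alpha}\Big)\delta-\eta>0 .$$

*With probability at least 1−1/n, the algorithm returns S with*

$$|S|\le\beta k\qquad\text{and}\qquad M_{\delta'}(I(S))\ge\alpha\,\mathrm{OPT}_\delta .$$

*The running time is $n^{\exp(O(\xi^{-3}))}$, where ξ = η(1−α)/(22β).*

*Proof.* If βk ≥ n, return V. Otherwise, build a list of candidate sets. If $k<k_0$, list all sets of k nodes. If $k\ge k_0$, list the outputs of all branches of GuidedGreedy, for every λ ∈ {1,…,n}.

Let $\lambda^*=\mathrm{OPT}_\delta$. With probability at least 1−1/(2n), the list contains a set S with

$$\Pr[I(S)\ge\lceil\alpha\lambda^*\rceil]\ge\delta'+\eta/2. \tag{4.1}$$

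For $k<k_0$, an optimal set has this property. For $k\ge k_0$, it follows from Theorem 3.1 and Lemma 4.1.

For every listed set S and every t ∈ {1,…,n}, estimate Pr[I(S) ≥ t] within η/4, with total failure probability at most 1/(2n). Among the pairs (S,t) whose estimate is at least δ′+η/4, choose one with the largest t, and return its set.

By (4.1), the chosen t is at least $\alpha\lambda^*$. The chosen set satisfies Pr[I(S) ≥ t] ≥ δ′, which is the required guarantee. Both $k_0$ and L are $\exp(O(\xi^{-3}))$, which gives the running time. ∎

Both corollaries below concern IC networks with unit seed costs, and their algorithms succeed with probability at least 1−1/n.

**Corollary 4.1.** *Fix ε ∈ (0,1/2). For every δ ∈ (ε,1], one can find in randomized polynomial time a set S with*

$$|S|\le k\ln(2/\varepsilon^2)\qquad\text{and}\qquad M_{\delta-\varepsilon}(I(S))\ge(1-\varepsilon)\,\mathrm{OPT}_\delta .$$

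*Unless NP ⊆ BPP, the factor ln(2/ε²) cannot be replaced by any constant β with 1 ≤ β < ln(1/ε).*

*Proof.* Take α = 1−ε, β = ln(2/ε²) and η = ε/2. Then δ′ = (1−ε/2)δ − ε/2 ≥ δ−ε. The lower bound is Lemma 2.3. ∎

**Corollary 4.2.** *Fix δ ∈ (0,1] and ε ∈ (0,1/2). Each of the following can be achieved in randomized polynomial time.*

1. *|S| ≤ 1.4k and $M_\delta(I(S))\ge\frac12\mathrm{OPT}_{2\delta}$, provided δ ≤ 1/2.*
2. *|S| ≤ k and $M_\delta(I(S))\ge\frac14\mathrm{OPT}_{2\delta}$, provided δ ≤ 1/2.*
3. *|S| ≤ k and $M_{\varepsilon\delta}(I(S))\ge(1-1/e-\varepsilon)\mathrm{OPT}_\delta$.*

*Proof.* For parts 1 and 2, apply Theorem 4.1 at confidence 2δ with η = δ/100. The required inequalities are $2(1-2e^{-1.4})>1.01$ and $2(1-4/(3e))>1.01$.

For part 3, take β = 1, α = 1−1/e−ε and η = εδ/10. The coefficient of δ in Theorem 4.1 is then ε/(1/e+ε), which exceeds 1.1ε. ∎

## 5 Conclusion

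Under Independent Cascade, a budget of O(k log(1/ε)) brings both the influence and the confidence within ε of optimal, in polynomial time for fixed ε. This order is best possible unless NP ⊆ BPP. The best constant in front of k ln(1/ε) lies between 1 and 2, and we do not determine it. It also remains open how far the degree of the running time can be reduced.

## A Proof of Lemma 2.2

Let T be optimal, let $\lambda=\mathrm{OPT}_\delta$, and define s(S) as in Section 3. The potential Γ(S) = −E[ln(s(S)+ε)] is monotone in S. Its values lie in an interval of length ln(1+1/ε).

Suppose Pr[I(S) ≥ (1−ε)λ] < δ−ε/2. Then, with probability at least ε/2, both I(T) ≥ λ and s(S) > ε hold. On this event,

$$\sum_{v\in T}\ln\frac{s(S)+\varepsilon}{s(S+v)+\varepsilon}\ge\sum_{v\in T}\frac{s(S)-s(S+v)}{s(S)+\varepsilon}\ge\frac{s(S)}{s(S)+\varepsilon}\ge\frac12 .$$

Outside this event, the sum is nonnegative. So some node raises Γ by at least ε/(4k). With polynomially many samples, a greedy step finds a node that raises it by at least ε/(8k).

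After $\lfloor8k\varepsilon^{-1}\ln(1+1/\varepsilon)\rfloor+1$ greedy steps, we must therefore have Pr[I(S) ≥ (1−ε)λ] ≥ δ−ε/2. Try every λ, and select among the outputs as in the proof of Theorem 4.1. ∎

## B Proof of Lemma 2.3

Choose ζ ∈ (0,1/e) with $1-e^{-\beta}+2\zeta<\alpha$. By [7, Proposition 3.2], which extends [8], it is NP-hard to distinguish the following two cases for a set system on a universe U:

- some k sets cover U;
- every collection of at most βk sets covers at most $(1-e^{-\beta}+\zeta)|U|$ elements.

Replicate all elements equally often, so that βk ≤ ζ|U|. Create one node for each set and one for each element. Join each set to its elements by directed edges of probability 1. The influence is then deterministic and easy to compute.

In the first case, $\mathrm{OPT}_\delta\ge|U|$. In the second case, every S with |S| ≤ βk satisfies

$$I(S)\le(1-e^{-\beta}+\zeta)|U|+\beta k<\alpha|U| .$$

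An algorithm with the stated guarantee would thus distinguish the two cases. ∎
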